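# The Price of an Unfixed Victim: Reducing Finite Classes of Games with Observed Actions to Single-agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial policy learning usually assumes that the victim's policy is fixed, which leaves the adversary with a single-agent reinforcement learning (RL) problem. We determine how much this assumption can hide. The adversary plays $T$ episodes of an unknown game from a known finite class $\mathcal M$. It observes each complete trajectory, including the victim's actions and the payoff, and its regret is measured against the value of the game.

Let $R$ be the minimax regret against a victim that knows the game and changes its policy at will. Let $F$ be the minimax regret, at the worst stopping time, against the hardest victim whose policy is fixed and disclosed. With no structural assumption on $\mathcal M$, we prove

$$F\;\le\;R\;\le\;\widetilde O\Big(F+\big(T(1+F)\big)^{1/3}\Big),$$

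where $\widetilde O$ hides a factor $\log T\cdot\log(|\mathcal M|T)$. The two problems are therefore equivalent up to this factor whenever $F\ge\sqrt T$. Below that threshold the equivalence can fail, and explicit games attain the cube root up to logarithms. In fully observed Markov games, fixed Markov victims suffice, at a cost polynomial in the horizon. The bound is false if the victim's actions are hidden. The results are statistical, and we make no claim of computational efficiency.

## 1 Introduction

An RL agent can be attacked by training an adversary to play against it [2, 3]. Work on such attacks freezes the victim. The victim then becomes part of the environment, and single-agent methods apply.

Bui, Mai and Nguyen [1] add an imitator that predicts the victim. It is trained both to confuse a discriminator and to lower the adversary's value. They also ask what happens when the victim is not fixed. They show that the adversary's optimal return moves by $O(\sqrt\epsilon)$ when the victim stays in a KL ball of radius $\epsilon$, and they warn that training against an arbitrary victim can go badly. That bound compares optimal returns and does not say how hard it is to learn while the victim moves.

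Their framework suggests comparing two extremes. In the first, the victim is fixed and the imitator is perfect, so only the dynamics remain to be learned. In the second, the victim knows the dynamics and secretly chooses a new policy in every episode. How much harder is the second problem?

There are two obstacles to answering this. An informed victim can correlate its behavior with exactly what the adversary does not know. A changing victim can also abandon each situation just after the adversary has paid to explore it. We bound the cost of both, for every finite class of games with observed trajectories.

Our contributions are as follows.

(i) We bound the regret against arbitrary victims in terms of the regret against fixed, known victims (Theorem 5). The numbers of states, actions and steps do not appear. Neither does the complexity of the victim's policies. In particular, a fixed-victim rate $T^\beta$ with $\beta\ge1/2$ transfers with the same exponent.

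(ii) In fully observed Markov games, it is enough to learn the Markov decision processes (MDPs) induced by fixed Markov victims, up to a polynomial in the horizon (Theorem 7).

(iii) We show that the dependence on $T$ and $F$ is sharp up to logarithms (Theorem 8). For classes of size polynomial in $T$, a fixed-victim regret of $T^\beta$ with $\beta<1/2$ can grow to $T^{(1+\beta)/3}$, and no further.

Two final examples show that the bound needs both the factor $\log|\mathcal M|$ and the observation of the victim's actions.

## 2 Related Work

*Learning against arbitrary opponents.* Regret against the game value has been bounded under structural conditions on the joint game. These include linear structure [4], low online Bellman–Eluder dimension [5] and a low adversarial eluder coefficient [6]. Such conditions are sufficient. Ours is also necessary, up to the terms in Theorem 5. Competing with the best policy in hindsight is exponentially hard in general [7, 8], which is why the value is the usual benchmark. Recent work treats tabular games with hidden actions [9] and instance-dependent rates in matrix games [10, 11].

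*General theories of interactive learning.* The decision-estimation coefficient gives upper and lower bounds for single-agent learning [12, 13]. The closest work to ours is by Chen and Rakhlin [15], who extend it to constrained adversaries. Their lower bounds use stationary adversaries, so their theory already links adaptive and stationary opponents. In our setting, however, their stationary opponent is hidden from the learner and may depend on the true model. We reduce to one disclosed opponent, common to all models. We also compare minimax regrets directly, with no growth condition, and determine the relation below $\sqrt T$. Foster, Foster, Golowich and Rakhlin [16] give multi-agent to single-agent reductions for a different task, equilibrium computation with all players under central control.

*Techniques.* Algorithm 1 is a form of exploration by optimization [17–19]. Running a learner on a reference model, with stopping, comes from lower bounds for the decision-estimation coefficient [12–14]. Lemma 1 rests on the cut-and-paste property of communication protocols [20]. Information bounds that are linear in a small advantage appear in [21, 22].

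## 3 Adversarial Policy Framework

Let $\mathcal Z$ be a finite set of trajectories, and let $u:\mathcal Z\to[0,1]$ be the adversary's payoff. For example, $u$ may be the normalized reward difference used in [1, 3]. A trajectory has probability

$$P_M^{\mu,\nu}(z)=\mu(z)\,\nu(z)\,M(z).$$

Here $\mu(z)$ is the product of the adversary's action probabilities along $z$. Likewise, $\nu(z)$ is the product of the victim's action probabilities, and $M(z)$ that of the environment's transition probabilities.

Formally, $\mu$ and $\nu$ range over nonempty compact convex sets $\mathcal X,\mathcal Y\subset\mathbb R_+^{\mathcal Z}$. A *model* is any $M\in\mathbb R_+^{\mathcal Z}$ for which every $P_M^{\mu,\nu}$ is a distribution. This covers finite-horizon Markov games with history-dependent policies. It also covers partially observed games in which both players' observations and actions are disclosed after each episode. The victim may be unrestricted, or confined at each state to a closed convex set such as the KL ball of [1].

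Define

$$V_M(\mu,\nu)=\sum_z u(z)P_M^{\mu,\nu}(z),\qquad v(M)=\max_\mu\min_\nu V_M(\mu,\nu)=\min_\nu\max_\mu V_M(\mu,\nu).$$

The true model lies in a known finite class $\mathcal M$. A *learner* maps the past trajectories $z_1,\dots,z_{t-1}$ to a randomized policy $\mu_t\in\mathcal X$. A *victim* maps them to $\nu_t\in\mathcal Y$, and may depend on the model and on the learner. The learner observes $z_t\sim P_M^{\mu_t,\nu_t}$ but not $\nu_t$. The minimax regret against an unfixed victim is

$$R(T)=\inf_{\text{learner}}\ \max_{M\in\mathcal M}\ \sup_{\text{victim}}\ \mathbb E\sum_{t=1}^T\big(v(M)-V_M(\mu_t,\nu_t)\big).$$

Against a fixed, known victim it is

$$F(n)=\sup_{\nu\in\mathcal Y}\ \inf_{\text{learner}}\ \max_{M\in\mathcal M}\ \max_{\tau\le n}\ \mathbb E\sum_{t=1}^\tau\big(v(M)-V_M(\mu_t,\nu)\big).$$

Here $\tau\ge0$ is a stopping time, meaning that $\{\tau\ge t\}$ is determined by $z_1,\dots,z_{t-1}$. The summands can be negative. The maximum over $\tau$ stops a learner from running up a deficit and counting on the victim's later mistakes to repay it.

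Since $v(M)\le\max_\mu V_M(\mu,\nu)$, any ordinary single-agent regret bound that holds for every fixed $\nu$ is also a bound on $F$.

We write $d^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ for the squared Hellinger distance. The letter $C$ denotes an absolute constant. All proofs are in the appendix.

## 4 Victim Imitation Learning

We first remove the victim's knowledge of the model within one episode. We then turn this into an algorithm.

### 4.1 Replacing an Informed Victim by One Imitation

For a prior $q$ on $\mathcal M$ and a family of distributions $P=(P_M)$, define

$$I(q,P)=\sum_z\operatorname{Var}_{M\sim q}\sqrt{P_M(z)}=1-\Big\|\mathbb E_q\sqrt{P_M}\Big\|_2^2 .$$

This measures how much one trajectory reveals about $M$. We write $I(q,\mu,\nu)$ when $P_M=P_M^{\mu,\nu}$, and we put $V_q=\mathbb E_qV_M$.

An informed victim plays a policy $\nu_M$ in model $M$. Its *imitation* is the mixture $\bar\nu=\mathbb E_q\nu_M\in\mathcal Y$, which does not depend on the model.

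**Lemma 1.** *Fix $\mu$, and let $Q_M=P_M^{\mu,\nu_M}$. Then*

$$\big|\mathbb E_qV_M(\mu,\nu_M)-V_q(\mu,\bar\nu)\big|\le I(q,Q),\qquad I(q,\mu,\bar\nu)\le2I(q,Q).$$

Thus the victim outperforms its imitation by no more than the information that the episode reveals. The first bound has no square root, which is what lets us go below $\sqrt T$.

### 4.2 Imitation Learning Algorithm

Call a benchmark $b:\mathcal M\to\mathbb R$ *$\gamma$-attainable* if, for every prior $q$ and every $\nu\in\mathcal Y$, some $\mu\in\mathcal X$ satisfies

$$V_q(\mu,\nu)+\gamma I(q,\mu,\nu)\ge\mathbb E_q\,b(M).\tag{1}$$

This condition involves only fixed, known victims. Put $\eta=1/(2+4\gamma)$. A *discriminator* $D(\cdot\mid z)$ maps each trajectory to a distribution over models.

> **Algorithm 1** (input $b,\gamma$). Let $w_1$ be uniform on $\mathcal M$. In episode $t$:
>
> 1. Find $\mu_t$ and $D_t$ such that, for all $\nu\in\mathcal Y$ and all $M$ with $w_t(M)>0$,
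> $$\mathbb E_{z\sim P_M^{\mu_t,\nu}}\left[\frac{w_t(M)}{D_t(M\mid z)}\right]-\eta\big(V_M(\mu_t,\nu)-b(M)\big)\le1.\tag{2}$$
> 2. Play $\mu_t$, observe $z_t$, and set $w_{t+1}=D_t(\cdot\mid z_t)$.

Step 1 is a game against a simulated victim that maximizes a discriminator loss minus the adversary's value. The enhanced imitator of [1] has the same two-part objective. Here, though, the discriminator identifies the model instead of separating real from imitated play.

**Proposition 2.** *If $b$ is $\gamma$-attainable, then Step 1 is always feasible. For every true model $M\in\mathcal M$ and every victim, with probability at least $1-\delta$,*

$$\sum_{s=1}^t\big(b(M)-V_M(\mu_s,\nu_s)\big)\le(2+4\gamma)\ln\frac{|\mathcal M|}{\delta}\qquad\text{for all }t.$$

## 5 Adversarial Policy Training

We now derive attainable benchmarks from the existence of good fixed-victim learners. We then give the main algorithm and its worst-case guarantee.

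### 5.1 Integration of a Fixed-victim Learner

The following lemma is the main step. It assumes nothing about how the learner works.

**Lemma 3.** *Fix $\nu$, $n$ and $\rho\ge1$. Suppose some learner has expected regret at most $\rho$ against $\nu$, in every model and at every stopping time $\tau\le n$. Let $q$ be a prior, let $b\le v$ pointwise, and let $\Delta\ge\max_Mb(M)-\mathbb E_qb$. Then some $\mu$ satisfies*

$$V_q(\mu,\nu)+4000\,W\,I(q,\mu,\nu)\ge\mathbb E_qb-\frac{4\rho}n,\qquad W=8\rho+2\sqrt n+2n\Delta .$$

The proof feeds the learner data from the average model until its deficit reaches $4\rho$. If no policy satisfied the conclusion, the learner would have gathered very little information by then. A second-order change of measure shows that it would suffer a comparable deficit in a real model.

The term $n\Delta$ accounts for unlikely models with high value. We control it by capping the benchmark at a level $U$ and conceding a fraction of the distance to the cap.

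**Corollary 4.** *For $n\ge1$, put*

$$\rho=1+F(n),\qquad\kappa=\frac{\rho}{2(\rho+\sqrt n)},\qquad\gamma=10^5(\rho+\sqrt n).$$

*For every $U\le1$, the following benchmark is $\gamma$-attainable:*

$$b_{n,U}(M)=\min\{v(M),U\}-\kappa\,(U-v(M))_+-\frac{4\rho}{n}.$$

**Main learning algorithm.** The cap cannot in general be made accurate, because a generous victim can hide the true value forever. However, the cap stays too high only when the adversary earns a surplus. That surplus pays for the next concession.

For $T\ge2$, let $\Lambda=\ln(2|\mathcal M|T)$ and

$$\psi(m)=\min_{n\ge1}\left\{\frac mn\big(1+F(n)\big)+\Lambda\big(F(n)+\sqrt n\big)\right\}.$$

Let $n_k$ attain $\psi(2^k)$, and let $\rho_k,\kappa_k,\gamma_k$ be the corresponding parameters of Corollary 4. Put

$$G_k=\frac{4\rho_k2^k}{n_k}+(2+4\gamma_k)\ln(|\mathcal M|T^2),\qquad\xi_k=\sqrt{2^k\Lambda}.$$

> **Algorithm 2.** Set $U_0=1$. For $k=0,1,\dots$, until $T$ episodes have been played:
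>
> 1. Run Algorithm 1 afresh for $2^k$ episodes, with input $b_{n_k,U_k}$ and $\gamma_k$.
> 2. Let $\bar u_k$ be the average payoff received, and set
> $$U_{k+1}=\min\left\{1,\ \frac{\bar u_k+\kappa_kU_k+2^{-k}(G_k+\xi_k)}{1+\kappa_k}\right\}.$$

### 5.2 Worst-case Performance against an Unfixed Victim

**Theorem 5.** *For every finite class $\mathcal M$ in the framework of Section 3, and every $T\ge2$,*

$$F(T)\;\le\;R(T)\;\le\;C\sum_{k\ge0:\,2^k\le T}\psi(2^k).$$

*Algorithm 2 attains the upper bound. In particular, with $\widehat F=1+F(T)$,*

$$R(T)\le C\ln T\,\Big(\Lambda\widehat F+\big(\Lambda^2\,T\widehat F\big)^{1/3}\Big).\tag{3}$$

If $F(T)\ge\sqrt T$, then (3) gives $F(T)\le R(T)\le C\Lambda\ln T\cdot F(T)$. In this range, freezing the victim and handing the adversary a perfect imitator saves at most a factor $C\Lambda\ln T$.

**Corollary 6.** *Suppose $F(n)\le c_0n^\beta$ for all $n\le T$, where $c_0\ge1$ and $1/2\le\beta\le1$. Then*

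$$R(T)\le Cc_0\big(\Lambda^{1-\beta}T^\beta+\Lambda\ln T\big).$$

### 5.3 Markov Victims Suffice in Markov Games

The supremum defining $F$ includes history-dependent victims, which need not induce an MDP on the original states. These victims can be removed.

Consider fully observed Markov games with $H$ steps and a fixed initial state. The step number is part of the state. Models differ in their transition kernels, and $u$ is a sum of known functions of the individual transitions. Unknown or random rewards are recorded in the next state. The adversary is unrestricted. At each state $s$, the victim's action distribution lies in a given nonempty closed convex set $\Omega(s)$, possibly the whole simplex.

Let $F_{\rm Mk}$ be defined like $F$, but with the supremum over Markov victims only.

**Theorem 7.** *For a finite class of such games, Theorem 5 and Corollary 6 hold with $F_{\rm Mk}$ in place of $F$ and $H^3\Lambda$ in place of $\Lambda$. In Algorithm 2, each $\gamma_k$ is multiplied by $CH^3$.*

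So any regret bound that holds uniformly over the induced MDP classes gives a regret bound against all victims.

## 6 Evaluation of the Bound

We now test each feature of (3) on explicit games.

### 6.1 The Cube Root Is Attained

**Theorem 8.** *For every $T\ge8$ and $1\le f\le\sqrt T$, there is a class of at most $T$ two-step turn-based Markov games with*

$$F(T)\le28f\ln T\qquad\text{and}\qquad R(T)\ge(Tf)^{1/3}/400 .$$

The models are indexed by $i\in\{1,\dots,K\}$. The victim publicly chooses a site $k\in\{1,\dots,K\}$, and the adversary then passes or guards. The payoff is $1$ with the following probability, and $0$ otherwise.

| | $k<i$ | $k=i$ | $k>i$ |
|---|---|---|---|
| pass | $1/2$ | $1/2-\varepsilon$ | $1$ |
| guard | $1/2-\lambda$ | $1/2$ | $1$ |

A fixed victim that spreads over many sites overshoots $i$ too often, so it can threaten at most three of them. An unfixed victim visits the sites in order and stops at $i$. The adversary must then pay to test every site, or leave one unguarded.

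### 6.2 The Size of the Class Matters

**Proposition 9.** *For integers $m\ge1$ and $A\ge2$, let $T=mA$. There is a class of $A^m$ two-step turn-based Markov games with $F(T)\le A\lceil\log_2T\rceil$ and $R(T)\ge T/4$.*

Here the cube-root term of (3) is only $TA^{-1/3}$, up to powers of $\ln T$. So the factor $\Lambda$ multiplying $\widehat F$ is also needed, up to powers of $\ln T$.

### 6.3 Blinding the Adversary

**Proposition 10.** *Suppose the learner sees only its own action and the payoff. For every $T$, there is a class of $T$ matrix games in which the fixed-victim regret is $0$ and the regret against an undisclosed victim is at least $(T-1)/4$.*

The victim's trajectories, which are the data used for imitation, are therefore essential to Theorem 5.

## 7 Conclusion

For finite model classes with observed trajectories, an unfixed and fully informed victim raises the minimax regret from $F$ to at most $\widetilde O(F+(T(1+F))^{1/3})$. This is sharp up to logarithms. At and above the $\sqrt T$ scale, the fixed-victim assumption thus loses only logarithmic factors when the goal is the value of the game.

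Our algorithms solve a large saddle-point problem in each episode, and we have not optimized the powers of $\ln T$ or $H$. Efficient versions and misspecified classes remain open.

## References

[1] T. V. Bui, T. Mai, T. H. Nguyen. Imitating opponent to win: Adversarial policy imitation learning in two-player competitive games. arXiv:2210.16915.

[2] A. Gleave et al. Adversarial policies: Attacking deep reinforcement learning. ICLR 2020.

[3] W. Guo, X. Wu, S. Huang, X. Xing. Adversarial policy learning in two-player competitive games. ICML 2021.

[4] Q. Xie, Y. Chen, Z. Wang, Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT 2020.

[5] C. Jin, Q. Liu, T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. arXiv:2106.03352.

[6] S. Qiu et al. Posterior sampling for competitive RL: Function approximation and partial observation. arXiv:2310.19861.

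[7] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. arXiv:2010.15020.

[8] Q. Liu, Y. Wang, C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. arXiv:2203.06803.

[9] J. Liu, H. Luo, L. J. Ratliff, Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

[10] A. Maiti, K. Jamieson, L. J. Ratliff. On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback. arXiv:2306.13233.

[11] Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812.

[12] D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[13] D. J. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT 2023.

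[14] M. Glasgow, A. Rakhlin. Tight bounds for $\gamma$-regret via the decision-estimation coefficient. Preprint, 2023.

[15] F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

[16] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. arXiv:2305.00684.

[17] T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.

[18] D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS 2022.

[19] Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML 2023.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[21] M. Braverman, A. Moitra. An information complexity approach to extended formulations. STOC 2013.

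[22] M. Göös, T. Watson. Communication complexity of set-disjointness for all probabilities. Theory of Computing, 2016.

[23] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM 2009.

[24] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.

[25] D. J. Foster, A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

[26] K. Fan. Minimax theorems. PNAS 39, 1953.

# Appendix

## A Missing Proofs

We use four facts about the Hellinger distance $d=d(P,Q)$.

**(H1)** If $0\le f\le1$, then $|\mathbb E_Pf-\mathbb E_Qf|\le d$.

**(H2)** For every $f$,
$$|\mathbb E_Pf-\mathbb E_Qf|\le\|f\|_\infty d^2+2d\sqrt{\mathbb E_Qf^2}.$$
This follows from $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ and Cauchy–Schwarz.

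For the other two, let $P,Q$ be laws of a finite sequence. Let $P_j,Q_j$ be the conditional laws of its $j$-th term given the earlier terms.

**(H3)** $d^2(P,Q)\le7\,\mathbb E_P\sum_jd^2(P_j,Q_j)$. This is [24, Lemma D.2], based on [23].

**(H4)** $\mathbb E_P\,d^2(P_j,Q_j)\le4d^2(P,Q)$ for each $j$. This is [25, Lemma A.5] combined with data processing.

### A.1 Proof of Lemma 1

Fix $z$, and draw $M,M'$ independently from $q$. Put $a=\sqrt{M(z)}$ and $c=\sqrt{\nu_M(z)}$, and define $a',c'$ from $M'$ in the same way. Let

$$\bar Q=\mathbb E_qQ_M,\qquad\bar P=\mathbb E_qP_M^{\mu,\bar\nu},\qquad S(z)=\mu(z)(\mathbb E\,ac)^2.$$

Expanding the squares gives

$$\bar Q(z)-S(z)=\tfrac12\mu(z)\,\mathbb E(ac-a'c')^2,\qquad\bar P(z)-S(z)=\tfrac12\mu(z)\,\mathbb E(ac'-a'c)^2 .$$

Both functions are nonnegative, and each sums to $1-\sum_zS(z)=I(q,Q)$. Their inner products with $u$ therefore lie in $[0,I(q,Q)]$. Subtracting these inner products proves the first claim.

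For the second claim, note that

$$(ac-a'c')^2+(ac'-a'c)^2=(a^2+a'^2)(c^2+c'^2)-4aa'cc'\ge(a-a')^2(c^2+c'^2).$$

A variance is at most the mean squared distance to any fixed point. Hence

$$\bar\nu(z)\operatorname{Var}(a)\le\mathbb E\big[c'^2(a-a')^2\big]=\tfrac12\mathbb E\big[(c^2+c'^2)(a-a')^2\big].$$

Multiplying by $\mu(z)$ and summing gives

$$I(q,\mu,\bar\nu)\le\sum_z(\bar Q-S)+\sum_z(\bar P-S)=2I(q,Q).\qquad∎$$

### A.2 Proof of Proposition 2

*Feasibility.* Fix $w$ and discard the models of weight zero. For a strictly positive discriminator $D$, a prior $q$ and policies $(\nu_M)$, put $Q_M=P_M^{\mu,\nu_M}$ and

$$L=\sum_Mq(M)\left\{\sum_zQ_M(z)\frac{w(M)}{D(M\mid z)}-\eta\big(V_M(\mu,\nu_M)-b(M)\big)\right\}.$$

We use Fan's minimax theorem [26] in the following form. Let $L(x,y)$ be continuous and affine in $y$ on a compact convex set. Suppose that for all $x^1,x^2$ and $\theta\in[0,1]$, some $x$ satisfies $L(x,\cdot)\le\theta L(x^1,\cdot)+(1-\theta)L(x^2,\cdot)$. Then $\inf_x\max_yL=\max_y\inf_xL$.

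Take $x=(\mu,D)$ and $y=(q(M),q(M)\nu_M)_M$. The set of such $y$ is compact and convex, and $L$ is linear in $y$. Given $x^1,x^2$ and $\theta$, choose

$$\mu=\theta\mu^1+(1-\theta)\mu^2,\qquad D(\cdot\mid z)=\frac{\theta\mu^1(z)D^1(\cdot\mid z)+(1-\theta)\mu^2(z)D^2(\cdot\mid z)}{\mu(z)},$$

with $D(\cdot\mid z)$ uniform if $\mu(z)=0$. Convexity of $t\mapsto1/t$ gives the required inequality.

Now fix $y$, and choose $\mu$ satisfying (1) for $q$ and $\bar\nu$. By Lemma 1,

$$\mathbb E_q\big[V_M(\mu,\nu_M)-b(M)\big]\ge-(1+2\gamma)I(q,Q).$$

So the second part of $L$ is at most $I(q,Q)/2$.

By Cauchy–Schwarz, the infimum over $D$ of the first part is $\|f\|_2^2$, where $f=\sum_M\sqrt{q(M)w(M)Q_M}$. Let $e=f/\|f\|_2$. Since $\langle\sqrt{Q_M},e\rangle\in[0,1]$,

$$\|f\|_2^2=\Big(\sum_M\sqrt{w(M)q(M)}\,\langle\sqrt{Q_M},e\rangle\Big)^2\le\mathbb E_q\langle\sqrt{Q_M},e\rangle^2\le\big\langle\mathbb E_q\sqrt{Q_M},e\big\rangle\le\sqrt{1-I(q,Q)}.$$

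This is at most $1-I(q,Q)/2$. Thus $\inf_xL\le1$ for every $y$, and so $\inf_x\max_yL\le1$.

Take a convergent minimizing sequence of pairs $(\mu,D)$. For each $(M,\nu)$, the terms $\mu(z)\nu(z)M(z)w(M)/D(M\mid z)$ are nonnegative. They converge whenever $z$ has positive limiting probability. By Fatou's lemma, the limit satisfies (2).

*Regret.* Let $M$ be the true model, and write $V_t=V_M(\mu_t,\nu_t)$. By (2), $w_{t+1}(M)>0$ almost surely, and

$$\mathbb E\left[\frac{w_t(M)}{w_{t+1}(M)}\,\Big|\,z_1,\dots,z_{t-1}\right]\le e^{\eta(V_t-b(M))}.$$

Therefore $w_{t+1}(M)^{-1}\exp\big(\eta\sum_{s\le t}(b(M)-V_s)\big)$ is a nonnegative supermartingale starting at $|\mathcal M|$. Ville's inequality and $w_{t+1}(M)\le1$ give the claim. ∎

### A.3 Proof of Lemma 3

We suppress $\nu$ from the notation. Let $N=\mathbb E_qM$, which is a model with $V_N=V_q$. Put

$$B=4\rho,\qquad g(\mu)=\mathbb E_qb-V_N(\mu)\le1,\qquad d_M(\mu)=d(P_M^\mu,P_N^\mu).$$

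Jensen's inequality gives $\sqrt{P_N^\mu}\ge\mathbb E_q\sqrt{P_M^\mu}$, so $\mathbb E_qd_M^2(\mu)\le2I(q,\mu,\nu)$. If the lemma is false, then

$$g(\mu)>\frac Bn+2000\,W\,\mathbb E_qd_M^2(\mu)\qquad\text{for every }\mu.\tag{4}$$

*Step 1: the reference run.* Let $\mu_1,\mu_2,\dots$ be the given learner's policies. Write $\mathbb E_N$ and $\mathbb E_M$ for expectations when its data come from $N$ and from $M$, respectively.

Let $\sigma$ be the first $t$ with $\sum_{s\le t}g(\mu_s)\ge B$. By (4), $\sigma\le n$. It is a stopping time that does not depend on $M$, and $B\le\sum_{s\le\sigma}g(\mu_s)\le2B$. Define

$$X_M=\sum_{s\le\sigma}d_M^2(\mu_s),\qquad x_M=\mathbb E_NX_M,\qquad m=\mathbb E_N\sigma .$$

Summing (4) up to $\sigma$ gives

$$\mathbb E_qx_M\le\frac{B}{1000W}.\tag{5}$$

Next define

$$\beta_M=b(M)-\mathbb E_qb,\qquad Y_{M,t}=\sum_{s\le t}(V_M-V_N)(\mu_s),\qquad A_M=\beta_Mm-\mathbb E_NY_{M,\sigma}.$$

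Then $\mathbb E_qA_M=0$. By (H1) and Cauchy–Schwarz,

$$|A_M-\beta_Mm|\le\mathbb E_N\sqrt{\sigma X_M}\le\sqrt{mx_M}.\tag{6}$$

Put $\ell=2\Delta+n^{-1/2}$, so that $W=2B+n\ell+\sqrt n$. Call $M$ *low* if $\beta_M<-\ell$. The variable $\Delta-\beta_M$ is nonnegative with mean $\Delta$. By Markov's inequality, low models have mass at most $1/3$. For a low model, (6) gives

$$A_M\le-\ell m+\sqrt{mx_M}\le\frac{x_M}{4\ell}\le Wx_M.\tag{7}$$

*Step 2: change of measure.* Fix a model $M$ that is not low, and drop the subscript $M$. Then $|\beta|\le\ell$. Let

$$Z_t=\sum_{s\le t}\big(b(M)-V_M(\mu_s)\big)=\sum_{s\le t}g(\mu_s)+\beta t-Y_t .$$

Let $\tau$ be the largest $t\le\sigma$ with $\sum_{s\le t}d_M^2(\mu_s)\le1$. This is a stopping time, because $\mu_t$ is determined by $z_1,\dots,z_{t-1}$. Since $b\le v$, the hypothesis gives $\mathbb E_MZ_\tau\le\rho=B/4$.

We have $|Y_\tau|\le\sqrt{n\min\{X,1\}}$ and $\mathbb E_N\tau^2\le nm$. Hence

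$$|Z_\tau|\le W,\qquad\sqrt{\mathbb E_NZ_\tau^2}\le2B+|\beta|\sqrt{nm}+\sqrt{nx}.$$

Also $\tau=\sigma$ unless $X>1$, so

$$|Z_\sigma-Z_\tau|\le\mathbf 1\{X>1\}\big(2B+n\ell+\sqrt{nX}\big)\le WX.$$

Pad the sequence $(z_1,\dots,z_\sigma)$ to length $n$ with a dummy symbol. By (H3), its laws under $N$ and $M$ have squared distance at most $7x$. Apply (H2) to $Z_\tau$, and use $2\sqrt7<6$. This gives

$$B+A\le\mathbb E_NZ_\sigma\le\frac B4+8Wx+6\sqrt x\,\big(2B+|\beta|\sqrt{nm}+\sqrt{nx}\big).\tag{8}$$

*Step 3: absorbing the square roots.* Let $r=|\beta|\sqrt m$. Multiplying (6) by $|\beta|$ gives $r^2\le|\beta||A|+r\sqrt x$. Thus $r\le\sqrt x+\sqrt{|\beta||A|}$, and so

$$|\beta|\sqrt{nmx}\le\sqrt n\,x+\sqrt{Wx|A|}.$$

We also have

$$12B\sqrt x\le\frac B4+144Bx,\qquad6\sqrt{Wx|A|}\le\frac{|A|}2+18Wx,\qquad144B+12\sqrt n\le72W.$$

Substituting into (8) yields $A-|A|/2\le-B/2+100Wx$. Whichever sign $A$ has, it follows that

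$$A_M\le-\frac B3+200Wx_M.\tag{9}$$

Finally, average (7) and (9) over $q$, and apply (5):

$$0=\mathbb E_qA_M\le-\frac{2B}9+\frac B5<0.$$

This is a contradiction. ∎

### A.4 Proof of Corollary 4

Fix $q$ and $\nu$. Since $\rho>F(n)$, a learner as in Lemma 3 exists for horizon $n$, and hence for every shorter horizon. Take

$$b=\min\{v,U\},\qquad\Delta=U-\mathbb E_qb=\mathbb E_q(U-v)_+\in[0,1].$$

Apply Lemma 3 with horizon $n'=\min\{n,\lceil8(\rho+\sqrt n)/\Delta\rceil\}$, where $n'=n$ if $\Delta=0$. Then

$$\frac{4\rho}{n'}\le\frac{4\rho}n+\kappa\Delta,\qquad W\le8\rho+2\sqrt n+16(\rho+\sqrt n)+2\le24(\rho+\sqrt n).$$

So $4000W\le\gamma$ and $\mathbb E_qb-4\rho/n'\ge\mathbb E_qb_{n,U}$, which gives (1). ∎

### A.5 Proof of Theorem 5

*Lower bound.* Fix a learner, a policy $\nu$, a model $M$ and a stopping time $\tau\le T$. Consider the victim that plays $\nu$ while $t\le\tau$, and a minimax policy of $M$ afterwards. Every later episode has nonnegative regret. So the learner's regret against this victim is at least its stopped regret against $\nu$. This proves $F(T)\le R(T)$.

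*Upper bound.* Let $M$ be the true model, and write $v=v(M)$ and $V_t=V_M(\mu_t,\nu_t)$. The epochs are $k=0,\dots,\lfloor\log_2T\rfloor$, and the last may be incomplete.

In each epoch, conditionally on the past, each of the following fails with probability at most $T^{-2}$:

- the bound of Proposition 2 with $\delta=T^{-2}$;
- the bound $|\sum_t(u(z_t)-V_t)|\le\xi_k$ over the epoch, by the Azuma–Hoeffding inequality.

Failures contribute at most $2$ to the expected regret. Assume that none occurs.

Let $S_k$ be the sum of $V_t-v$ over epoch $k$. Put

$$\Delta_k=U_k-v,\qquad E_k=S_k+\kappa_k2^k\Delta_k+G_k.$$

We show by induction that $\Delta_k\ge0$ and $E_k\ge0$. Clearly $0\le\Delta_0\le1$. If $\Delta_k\ge0$, the benchmark of the true model is $v-\kappa_k\Delta_k-4\rho_k/n_k$. Proposition 2 then gives $E_k\ge0$.

If epoch $k$ is complete, then before clipping at $1$ the new cap exceeds $v$ by

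$$\frac{E_k+\xi_k+\sum_t(u(z_t)-V_t)}{2^k(1+\kappa_k)}.$$

Since $v\le1$, we obtain $0\le2^k\Delta_{k+1}\le E_k+2\xi_k$. This completes the induction. Because $\kappa_{k+1}\le1/2$, it also gives

$$\kappa_{k+1}2^{k+1}\Delta_{k+1}\le E_k+4\kappa_{k+1}\xi_{k+1}.$$

The terms $E_k$ now cancel in the total regret:

$$-\sum_kS_k=\sum_k\big(\kappa_k2^k\Delta_k+G_k-E_k\big)\le\frac12+\sum_k\big(G_k+4\kappa_k\xi_k\big).$$

By the choice of $n_k$, we have $G_k\le C\psi(2^k)$. Moreover,

$$4\kappa_k\xi_k\le2\rho_k\sqrt{2^k\Lambda/n_k}\le\rho_k\big(2^k/n_k+\Lambda\big)\le\psi(2^k).$$

This proves the upper bound. To obtain (3), bound every $\psi(2^k)$ using $n=\min\{T,\lceil(T\widehat F/\Lambda)^{2/3}\rceil\}$ and $F(n)\le F(T)$. ∎

### A.6 Proof of Corollary 6

Taking $n=\lceil2^k/\Lambda\rceil\le T$ gives

$$\psi(2^k)\le4c_0\Lambda n^\beta\le4c_0\Lambda\big(1+(2^k/\Lambda)^\beta\big).$$

Sum over $k$ and apply Theorem 5. ∎

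### A.7 Proof of Theorem 7

The lower bound follows from $F_{\rm Mk}\le F$.

The proof of Corollary 4 treats each $\nu$ separately. With $\rho=1+F_{\rm Mk}(n)$, it therefore gives (1) for every Markov victim. We show that (1) then holds for every victim, with $CH^3\gamma$ in place of $\gamma$. The arguments of A.5 and A.6 then apply.

Fix $q$. In this proof, let $N$ be the Markov model with the averaged kernel $N(\cdot\mid x)=\mathbb E_qM(\cdot\mid x)$, where $x$ denotes a state and a pair of actions. Put $\delta_M(x)=d^2(M(\cdot\mid x),N(\cdot\mid x))$. For a pair $(\mu,\nu)$, write $I=I(q,\mu,\nu)$ and

$$J=\mathbb E_q\,d^2(P_M^{\mu,\nu},P_N^{\mu,\nu}),\qquad K=\mathbb E_{P_N^{\mu,\nu}}\sum_{h=1}^H\mathbb E_q\,\delta_M(x_h).$$

We claim that

$$I\le J\le7K,\qquad K\le4HJ,\qquad J\le56HI,\qquad|V_q-V_N|\le5HJ.\tag{10}$$

The bound $I\le J$ holds because the mean minimizes the mean squared distance. The bounds $J\le7K$ and $K\le4HJ$ are (H3) and (H4).

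For $J\le56HI$, convexity gives $\delta_M(x)\le\mathbb E_{M'\sim q}\,d^2(M(\cdot\mid x),M'(\cdot\mid x))$. Applying (H3) under $P_M$ and then (H4), we get

$$J\le28H\,\mathbb E_{M,M'}\,d^2(P_M,P_{M'})=56HI.$$

For the last bound, fix a history ending in $x_h$. Let $\phi(s')\in[0,1]$ be the expected total payoff when the next state is $s'$ and play continues under $\mu$, $\nu$ and $N$. Put

$$e_{M,h}=\sum_{s'}\big(M(s'\mid x_h)-N(s'\mid x_h)\big)\phi(s').$$

At every history, $\mathbb E_qe_{M,h}=0$ and $e_{M,h}^2\le\min\{1,\delta_M(x_h)\}$. Telescoping over steps gives $V_M-V_N=\sum_h\mathbb E_{P_M}e_{M,h}$. Hence

$$V_q-V_N=\sum_h\mathbb E_q\big(\mathbb E_{P_M}-\mathbb E_{P_N}\big)e_{M,h}.$$

By (H2) and (H4), each difference is at most $5d^2(P_M,P_N)$ in absolute value. This proves (10).

Now let $c=7(5H+\gamma)$ and $\Psi(\mu,\nu)=V_N+cK$. This is the payoff of a zero-sum Markov game with kernel $N$ and additive rewards. Backward induction gives a Markov saddle point $(\mu^\circ,\nu^\circ)$ that respects the sets $\Omega(s)$ and is optimal against history-dependent policies.

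Let $\mu$ satisfy (1) against the Markov victim $\nu^\circ$. By (10), for every $\nu\in\mathcal Y$,

$$\Psi(\mu^\circ,\nu)\ge\Psi(\mu,\nu^\circ)\ge V_q(\mu,\nu^\circ)+\gamma I(q,\mu,\nu^\circ)\ge\mathbb E_qb.$$

Again by (10),

$$\Psi(\mu^\circ,\nu)\le V_q(\mu^\circ,\nu)+56H^2(5+4c)\,I(q,\mu^\circ,\nu).$$

Since $\gamma\ge1$, the last coefficient is at most $CH^3\gamma$. ∎

### A.8 Proof of Theorem 8

Use the games of Section 6.1 with

$$K=1+\big\lceil(T/f^2)^{1/3}\big\rceil,\qquad s=\lfloor T/K\rfloor,\qquad\varepsilon=\frac1{20\sqrt s},\qquad\lambda=\frac1{4f}.$$

Then $K\le3(T/f^2)^{1/3}\le T$ and $s\ge(Tf)^{2/3}/6\ge f^2/6$. In particular, $2\varepsilon<T^{-1/3}$.

Every model has value $1/2$. The adversary secures this by guarding only at site $i$, and the victim holds it there by choosing $i$.

*Fixed victims.* Let $\nu$ be a known distribution on sites. Call site $k$ *critical* if

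$$\nu(k)\ge1/T\qquad\text{and}\qquad\sum_{j>k}\nu(j)<2\varepsilon\,\nu(k).$$

Each critical site has less than $T^{-1/3}$ times the mass of the previous one. So there are at most three critical sites.

The learner always passes at noncritical sites. At a critical site, it guards for the first $L=\lceil2\lambda^{-2}\ln T\rceil$ visits. It keeps guarding there if the mean payoff of those visits is at least $1/2-\lambda/2$, and it passes otherwise.

Fix the model $i$. Sites beyond $i$ contribute $-\frac12\sum_{j>i}\nu(j)$ to each episode's regret. Noncritical sites before $i$ contribute nothing. Site $i$, if noncritical, contributes $\varepsilon\nu(i)$. By the definition of critical sites, these contributions total at most $1/T$ per episode.

The remaining contributions come from critical sites $k\le i$. They are nonnegative, so stopping cannot increase their sum. At each such site, the test costs at most $\lambda L\le8f\ln T+1$. By Hoeffding's inequality, it errs with probability at most $e^{-L\lambda^2/2}\le1/T$, and an error costs at most $T$. Therefore

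$$F(T)\le3(8f\ln T+2)+1\le28f\ln T.$$

*Unfixed victims.* In model $i$, the victim plays sites $1,\dots,i$ in consecutive blocks of $s$ episodes, and then stays at $i$. Every episode has nonnegative regret. Fix a learner, and let $N_k$ be the number of times it guards in block $k$.

If $\mathbb E_KN_k>f^2/100$ for all $k<K$, then the regret in model $K$ is at least

$$\lambda(K-1)f^2/100\ge(Tf)^{1/3}/400.$$

Otherwise, choose $k<K$ with $\mathbb E_KN_k\le f^2/100$. Markov's inequality gives $\Pr_K(N_k>s/2)\le0.12$.

Models $k$ and $K$ generate the same law before block $k$. Bernoulli laws with means $p,p'\in[1/4,1/2]$ have KL divergence at most $6(p-p')^2$. By the chain rule, the divergence from model $K$ to model $k$ through block $k$ is at most

$$6\big(s\varepsilon^2+\lambda^2\,\mathbb E_KN_k\big)<0.02.$$

Pinsker's inequality now gives $\Pr_k(N_k\le s/2)\ge0.78$. So the regret in model $k$ is at least $\varepsilon s/4=\sqrt s/80\ge(Tf)^{1/3}/400$. ∎

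### A.9 Proof of Proposition 9

A model is a word $\theta$ of length $m$ over $A$ letters. The victim announces a word $x$ of length less than $m$, and the adversary names a letter. The payoff is $0$ if $x$ is a prefix of $\theta$ and the named letter is not the next letter of $\theta$. Otherwise it is $1$. Every model has value $1$, so the regret is the expected number of losses.

An unfixed victim announces the $m$ proper prefixes of $\theta$ in order, each for $A$ episodes. Draw $\theta$ uniformly. At the start of each block, the next letter is uniform and independent of the past. The learner has found it by the $j$-th episode of the block with probability at most $j/A$. Hence $R(T)\ge m(A-1)/2\ge T/4$.

Now let $\nu$ be fixed and known. Let $\omega(x)$ be the $\nu$-mass of the words that begin with $x$. At $x$, the learner orders the letters $a$ by decreasing $\omega(xa)$. It starts with the first letter and advances only after a loss at $x$.

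Losses occur only at prefixes $x$ whose correct letter $a$ is not first in this order. Each such prefix costs at most $A-1$ losses, and it satisfies $\omega(xa)\le\omega(x)/2$. After $\lceil\log_2T\rceil$ such prefixes, the longer prefixes of $\theta$ have total mass at most $1/T$. They cost at most one loss in expectation. Thus

$$F(T)\le(A-1)\lceil\log_2T\rceil+1\le A\lceil\log_2T\rceil.\qquad∎$$

### A.10 Proof of Proposition 10

The adversary and the victim simultaneously choose $a,a'\in\{1,\dots,T\}$. In model $i$, the payoff is

$$\tfrac12\big(1+\mathbf 1\{a=i\}-\mathbf 1\{a'=i\}\big),$$

and the value is $1/2$. Against a known $\nu$, playing $\nu$ earns exactly $1/2$ in every model. So the fixed-victim regret is $0$.

Now draw $i$ uniformly, and let the victim always play $i$. The blinded learner receives payoff $0$ until it first plays $i$. This happens by episode $t$ with probability at most $t/T$. Its expected regret is therefore at least $\frac12\sum_{t=1}^T(1-t/T)=(T-1)/4$. ∎
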